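# Reverse Influence Sampling Beyond Submodularity: Near-Linear Time under Repeated Exposure with a Relaxed Deadline

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Influence maximization seeks $k$ seeds in a social network with $n$ nodes and $m$ edges that activate as many nodes as possible in expectation. Its near-linear-time algorithms rely on *reverse influence (RI) sets*, and Tang, Shi, and Xiao asked which diffusion models have such sets. Exact RI sets require submodularity, and even that is not enough.

This paper answers an approximate version of the question for diffusions with *repeated exposure*. In these diffusions, edges have random integer lengths, and in every round each node adopts with a probability given by a monotone rule of the messages it has received. Suppose that the rules are *subadditive* and that any single message gives probability at least a constant $p$. We prove that the nodes which would activate a target on their own form a $(1-\varepsilon)$-accurate RI set, once the deadline $t$ is extended by $\tilde O(\sqrt t/(\varepsilon p))$. Suppose also that the rules saturate after $d$ messages and that $t\ge t_0(\varepsilon,p)$. Then we find, in $O((n+m)(d\log n)^{C(\varepsilon,p)})$ expected time and with high probability, seeds whose influence at time $(1+\varepsilon)t$ is at least $1-1/e-\varepsilon$ times the optimum at time $t$. Conversely, any rule that is not subadditive, combined with two submodular rules, destroys approximate RI sets. It also makes every constant ratio NP-hard, even when the deadline is extended by a small constant factor.

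**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms and Problems

**Keywords:** Influence maximization; sampling; subadditivity

## 1. INTRODUCTION

A marketer who can recruit $k$ users of a social network wants the ensuing cascade to be as large as possible by some deadline. Kempe et al. [14] formalized this task, without the deadline, as *influence maximization*, and obtained a $(1-1/e-\varepsilon)$-approximation under the triggering model. Reverse sampling [4] made this guarantee scalable. It led to *TIM* and *IMM* [23, 24], and recently to running times that are near-linear for every $k$ [21, 26].

Tang et al. [23] identified what *IMM* needs from a diffusion model. For each target $v$, it needs a random set that every seed set hits with exactly the probability of activating $v$. They called this an RI set and constructed one for continuous-time cascades with a deadline. They also observed that non-submodular models have no RI sets, and left open a characterization of the models that do.

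The requirement is severe. Consider a node with three neighbors that adopts in one round with probability $1/2$ if one neighbor is active, and with probability $1$ if two or more are. This rule is submodular. Yet, by inclusion–exclusion, an RI set would contain all three neighbors with probability $-1/2$. We could replace such a rule by one that has RI sets, but the error would recur at every hop and could change the speed of the cascade by a constant factor. For non-submodular rules, the greedy analysis fails as well, and strong hardness results are known [16, 20].

**Contributions.** We show that these obstacles largely disappear when exposure is repeated and the deadline may be slightly extended. The property that then matters is *subadditivity*: two groups of neighbors together are no more persuasive than the sum of what each achieves separately. This allows increasing returns. For example, a node may adopt with probability $1/2$ on hearing from one or two friends, and with probability $1$ on hearing from three. Our results are as follows.

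1. For subadditive rules in which each single message has probability at least $p$, approximate RI sets exist on every network. They need $\tilde O(\sqrt t/(\varepsilon p))$ extra rounds. (Section 3.1)
2. If the rules also saturate after $d$ messages and $t\ge t_0(\varepsilon,p)$, we achieve the ratio $1-1/e-\varepsilon$ at deadline $(1+\varepsilon)t$. The running time is near-linear for fixed $\varepsilon,p,d$, and it does not depend on $k$ or $t$. Cycles and arbitrary degrees are allowed. (Sections 3.2–3.4)
3. Among rule classes that contain the capped linear rules $\min\{1,|A|/q\}$, subadditivity is the exact boundary for approximate RI sets, and beyond it the problem is inapproximable. Within it, the ratio $1-1/e-\varepsilon$ is NP-hard without some extension of the deadline. (Section 4)

We know of no earlier near-linear-time algorithm with such a guarantee for non-triggering rules that act over an unbounded number of rounds, even submodular ones. Our results are theoretical: $t_0$ and the exponent of the logarithm are large polynomials in $1/(\varepsilon p)$. They do not cover the classical general threshold model, in which each node draws its threshold only once.

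## 2. PRELIMINARIES

This section defines the problem and recalls the part of *IMM* that we use. Logarithms are natural, and fractional deadlines are rounded down.

### 2.1 Problem Definition

Let $G=(V,E)$ be a simple directed graph, and let $N(v)$ be the set of incoming neighbors of $v$. Each node $v$ has a *rule* $f_v:2^{N(v)}\to[0,1]$ that is monotone and satisfies $f_v(\emptyset)=0$. Each edge $e$ has a random *length* $\tau(e)\in\{1,2,\dots,\infty\}$, drawn once. The lengths of the edges entering one node may be correlated, but different nodes draw them independently.

A diffusion from a seed set $S$ proceeds as follows.

1. Initially $X_0(S)=S$, and $X_i(S)=\emptyset$ for $i<0$.
2. In round $i\ge1$, each node $v$ draws a fresh uniform threshold $\theta_{v,i}\in(0,1]$. It joins $X_i(S)$ if
$$\theta_{v,i}\le f_v\big(\{a\in N(v):a\in X_{i-\tau(a,v)}(S)\}\big).$$
3. Active nodes stay active.

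Let $h_t(S,T)=\Pr[X_t(S)\cap T\ne\emptyset]$ and $\sigma_t(S)=\sum_{v}h_t(S,\{v\})$. We write $v$ in place of $\{v\}$ when convenient.

**Problem Statement.** Given the network, $k$, and $t$, find at most $k$ seeds whose influence competes with $OPT_t=\max_{|S|\le k}\sigma_t(S)$.

### 2.2 Diffusion Models

We use three conditions on the rules.

- They are *subadditive* if $f_v(A\cup A')\le f_v(A)+f_v(A')$ for all $v,A,A'$. Submodular rules are subadditive.
- They have *floor* $p$ if $f_v(\{a\})\ge p$ for all $v$ and all $a\in N(v)$. By decreasing $p$, we assume that $1/p$ is an integer and is at least $2$.
- They are *$d$-saturated* if $f_v(A)=f_v(N(v))$ whenever $|A|\ge d$. This is automatic when in-degrees are at most $d$, but it places no bound on the degrees.

The *capped linear rule* $\mathrm{lin}_q(A)=\min\{1,|A|/q\}$ is submodular, has floor $1/q$, and is $q$-saturated. When every rule is $\mathrm{lin}_1$, we recover the continuous-time model of [8, 23] with integer lengths. With lengths in $\{1,\infty\}$, we recover the triggering model. In particular, the floor does not exclude weak ties, since an edge may be very slow or may fail with high probability.

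Let $w(v)$ be one plus the total degree of $v$. We assume that the lengths entering $v$ can be sampled in $O(w(v))$ time, and that a rule can be evaluated on at most $d$ inputs in $\mathrm{poly}(d)$ time. Arithmetic takes unit time.

In the analysis we condition on the lengths. We delete edges of infinite length, and replace each edge of length $\tau$ by a path through $\tau-1$ *relays* with rule $\mathrm{lin}_1$. The resulting *subdivided network* has unit lengths and retains the three conditions.

### 2.3 Revisiting *IMM*

We use *IMM* through the following statement. It is the model-independent form in [23, Section 4.1], with Chen's correction [5] that the final phase draws fresh samples.

LEMMA 1 ([5, 23]). *Let $R$ be a random nonempty subset of $V$. Let $\hat\sigma(S)=n\Pr[R\cap S\neq\emptyset]$ and $\hat\sigma^*=\max_{|S|=k}\hat\sigma(S)$. Given independent samples of $R$, IMM returns a size-$k$ set $S$ with $\hat\sigma(S)\ge(1-1/e-\varepsilon)\hat\sigma^*$ with probability at least $1-n^{-\ell}$. It draws $O((k+\ell)n\log n/(\varepsilon^2\hat\sigma^*))$ samples in expectation. Its other work is linear in their total size, plus $O(n\log n)$.*

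A sample equal to $V$ does not affect the greedy choices, so it can be stored as a flag. We will supply *IMM* with samples of the following kind.

DEFINITION 1 (APPROXIMATE RI SET). *A random set $R\subseteq V$ is an $(\varepsilon,t,t')$-RI set for $v$ if, for every $S\subseteq V$,*
$$(1-\varepsilon)\,h_t(S,v)\le\Pr[R\cap S\ne\emptyset]\le(1+\varepsilon)\,h_{t'}(S,v).$$

## 3. PROPOSED SOLUTION

Our solution has three ingredients. We first show that, given a little extra time, cooperation between different seeds is unnecessary. We then compute the nodes that succeed without cooperation over a block of constantly many rounds. Finally, we chain the blocks together without accumulating error. All proofs are in the appendix, and Table 1 collects the notation.

| Notation | Description |
|---|---|
| $h_t(A,T)$ | probability that the seeds $A$ together reach $T$ in $t$ rounds |
| $\psi_t(A,T)$ | probability that some single seed in $A$ does so alone |
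| $p$, $d$ | floor and saturation of the rules |
| $b$, $B$ | length of a block before and after extension |
| $w(z)$ | one plus the degree of $z$ |

**Table 1: Notation.**

### 3.1 Solo Cascades

Run a separate *solo cascade* $X_i(\{a\})$ from each node $a$, all with the same thresholds, and define
$$\psi_t(A,T)=\Pr\big[\exists a\in A:\ X_t(\{a\})\cap T\ne\emptyset\big].$$
Monotonicity gives $\psi_t\le h_t$. Moreover, $\psi_t(\cdot,T)$ is by definition the probability of hitting a random set.

Forbidding cooperation can lose a constant factor at each node, so one might expect a total loss that is exponential in $t$. The next lemma shows that the loss is only linear.

LEMMA 2. *In a unit-length network with subadditive rules and floor $p$, for all $A$, $T$, and $b\ge1$,*
$$h_b(A,T)\le\Big(1+\frac{b+1}{p}\Big)\,\psi_b(A,T).$$

The idea is to run the solo cascades one after another, barring each from the thresholds that its predecessors have read. A successful joint cascade has a last round in which it relies on a barred node. We charge its success to the solo cascade that read that node's threshold. This costs a factor $1/p$ for each choice of the round.

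A loss of this size can be repaired by waiting.

LEMMA 3. *Consider a unit-length network with floor $p$. For $b\ge1$, $K\ge2$, and $\delta\in(0,1)$, there is an integer $s=O\big(\sqrt b\,\log(b/p)\log K/(\delta p)\big)$, independent of the network, such that for all $A$ and $T$,*
$$\psi_{b+s}(A,T)\ge(1-\delta)\min\{1,\ K\psi_b(A,T)/2\}.$$

Here the conditional probability of success is a martingale. Since active nodes stay active, an unfavorable round can be ignored at the price of one time unit. We use this freedom to steer the martingale to $1$. Together, the two lemmas give our structural result.

THEOREM 1. *Suppose that the rules are subadditive and have floor $p$. For every $t\ge1$ and $\varepsilon\in(0,1)$, there is $s=O\big(\sqrt t\,\log^2(t/p)/(\varepsilon p)\big)$ such that, for every $v$,*
$$R=\{z\in V: v\in X_{t+s}(\{z\})\}$$
*is an $(\varepsilon,t,t+s)$-RI set for $v$.*

Theorem 1 needs no saturation, and its set can be generated with $n$ simulations. The rest of this section removes the factor $n$ for saturated rules.

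### 3.2 Extension Step

From now on, the rules are subadditive and $d$-saturated, and have floor $p$. Fix $\delta\in(0,1/8]$. By Lemmas 2 and 3, there are integers
$$b=O\big(\delta^{-4}p^{-2}\log^4(1/(\delta p))\big)\quad\text{and}\quad B\in[b,(1+\delta)b]$$
such that, in every subdivided network and for all $A$ and $T$,
$$\psi_B(A,T)\ge(1-\delta/2)\,h_b(A,T).\tag{1}$$
Hidden constants in running times may depend on $\delta$ and $p$.

Given a set $T$, let $U$ be the set of nodes outside $T$ that have a path of at most $B$ edges to $T$. We want every $z\in U$ whose solo cascade reaches $T$ within $B$ rounds. Simulating these cascades one at a time is too slow, since many of them may pass through the same hub. Algorithm 1 instead handles all $z\in U$ at once.

The algorithm works in the network $H$ formed by the edges from $U$ to $U\cup T$. For each $z$, it seeks a *witness*, namely a node of a query set $Q$ that lies in $X_i(\{z\})$. Call $v$ *sure* in round $i$ if $v$ is a relay or $\theta_{v,i}\le p$. A sure node is activated by any one active neighbor.

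If a cascade is adjacent to many nodes of $Q$, then one of them is very likely to be sure. If it is adjacent to few, we can isolate the relevant node by subsampling, and recover its active neighbors by color coding [2]. We set
$$\Lambda=\lceil C_0B\log(ndB/(\delta p))\rceil,\qquad M=\Lambda/p,$$
where $C_0$ is a large absolute constant.

**Algorithm 1: Probe $(i,Q)$**

```
1  if i = 0, give each z in U ∩ Q the witness z, and return;
2  call Probe(i−1, Q), and keep its witnesses;
3  let Q0 be the set of nodes of Q that are sure in round i;
   let each node of N(Q0) point to one outgoing neighbor in Q0;
   call Probe(i−1, N(Q0));
   if z receives a witness a, give z the node that a points to;
4  repeat 6MΛ times:
     form Q' by keeping each node of Q with probability 1/M;
     let each node of N(Q') point to one outgoing neighbor in Q',
       and give it a uniformly random color out of d²;
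     call Probe(i−1, ·) on each color class;
     if the witnesses Y that z receives all point to one node v
       and θ(v,i) ≤ f_v(Y), give z the witness v;
```

The procedure *Extend*$(T)$ draws fresh thresholds for $B$ rounds and calls *Probe*$(B,T\cap H)$. It returns $T$ together with all nodes that receive a witness.

LEMMA 4. *Extend runs in $(d\log n)^{O(B)}\sum_{z\in U}w(z)$ time, and its output $T'$ has the following properties.*

1. *With the thresholds drawn, the solo cascade of every $z\in T'$ reaches $T$ within $B$ rounds.*
2. *Each $z\in U$ lies in $T'$ with probability at least $p^B$.*
3. *For every $A$, $\Pr[A\cap T'\ne\emptyset]\ge(1-\delta)\,h_b(A,T)$.*

### 3.3 Sampling Phase

Algorithm 2 applies *Extend* repeatedly, moving backward in time from the target. It *emits* a node of $V$ when it first meets that node, before scanning any of its edges. The sample $R$ is the set of emitted nodes.

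**Algorithm 2: Sampling $(v,t)$**

```
1  r = ⌈(1+4δ)⌈t/b⌉⌉;  T = {v};  emit v;
2  for j = 1 to r do
3     find U by a backward search of depth B from T,
        emitting each new node of V and then sampling its incoming lengths;
4     T = Extend(T);
```

Each block may lose a factor $1-\delta$, and the number of blocks is unbounded. These losses do not multiply. A failed block leaves $T$ intact, so it acts as a delay, and a $4\delta$ fraction of additional blocks absorbs the delays.

LEMMA 5. *Let $t\ge b/(p\delta^2)$. For every $S\subseteq V$, the sample $R$ of Algorithm 2 satisfies*
$$(1-\delta)\,h_t(S,v)\le\Pr[R\cap S\ne\emptyset]\le h_{(1+10\delta)t}(S,v)/(1-\delta).$$

By property 2 of Lemma 4, a node stays in $U$ for only a constant number of blocks in expectation. This makes the cost independent of $t$.

LEMMA 6. *Algorithm 2 can be implemented in expected time $(d\log n)^{O(B)}\,\mathbb E\big[1+\sum_{z\in R}w(z)\big]$. If it is stopped upon emitting a node of a fixed set $P$, the same bound holds with the sum restricted to the nodes emitted earlier.*

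### 3.4 Putting It Together

Algorithm 3 feeds these samples to *IMM*. To remove the factor $k$ from the running time, it reserves a few random seeds, a device due to Zhang [26].

**Algorithm 3: Main $(G,k,t,\varepsilon,\ell)$**

```
1  δ = ε/10;  k0 = ⌊δk⌋;
2  form P from k0 independent nodes, drawn with probability proportional to w;
3  run IMM with budget k − k0 and accuracy δ, and let S be its output;
   generate each sample by Algorithm 2 with a uniformly random target,
   but stop and report V as soon as a node of P is emitted;
4  return S ∪ P;
```

THEOREM 2. *For $\varepsilon\in(0,1)$ and $p>0$, there are $t_0$ and $C$, both polynomial in $1/(\varepsilon p)$, with the following property. Suppose that the rules are subadditive and $d$-saturated and have floor $p$. Let $t\ge t_0$, $1\le k\le n$, and $\ell\ge1$. With probability at least $1-n^{-\ell}$, Algorithm 3 returns a set $S^*$ of at most $k$ seeds with*
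$$\sigma_{(1+\varepsilon)t}(S^*)\ge(1-1/e-\varepsilon)\,OPT_t.$$
*Its expected running time is $O\big(\ell(n+m)(d\log n)^C\big)$, where the hidden constant depends only on $\varepsilon$ and $p$.*

**Remark.** A polynomially discounted objective needs no relaxation. Suppose that an adoption at time $x$ is worth $\min\{1,(x_0/x)^\alpha\}$, where $x_0\ge t_0$ is an integer. The objective is then $\mathbb E[\sigma_D(S)]$, for a random deadline $D$ with $\Pr[D\ge x]=\min\{1,(x_0/x)^\alpha\}$. Draw $D$ afresh for each sample. The proof of Theorem 2 applies unchanged, and $\Pr[(1+\varepsilon)D\ge x]\le(1+\varepsilon)^\alpha\Pr[D\ge x]$. We therefore obtain an ordinary approximation with ratio $(1+\varepsilon)^{-\alpha}(1-1/e-\varepsilon)$.

## 4. CHARACTERIZATION

This section shows that neither subadditivity nor the relaxation of the deadline can be dropped.

### 4.1 Rules That Are Not Subadditive

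Any violation of subadditivity can be amplified into a tree whose leaves succeed together, although their individual chances of success have an exponentially small sum.

LEMMA 7. *Let $f$ be a rule on finitely many inputs that is not subadditive. There are an integer $q$ and constants $c>0$ and $\rho\in(0,1)$ with the following property. For every $L\ge1$, some acyclic unit-length network with rules $f$, $\mathrm{lin}_1$, and $\mathrm{lin}_q$ has a root $o$ and a set $A$ of leaves such that*
$$h_{3L}(A,o)\ge\tfrac12\qquad\text{and}\qquad\sum_{z\in A}h_{(3+4c)L}(z,o)\le\rho^{L/2}.$$

THEOREM 3. *Let $f$, $q$, and $c$ be as in Lemma 7, and consider acyclic unit-length networks with rules $f$, $\mathrm{lin}_1$, and $\mathrm{lin}_q$. For every $\alpha\in(0,1)$, there are arbitrarily large constants $t$ for which both statements below hold.*

1. *Some node of some network has no $(1-\alpha,t,(1+c)t)$-RI set.*
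2. *Given a network, $k$, and a number $x$, it is NP-hard to distinguish $OPT_t\ge x$ from $OPT_{(1+c)t}\le\alpha x$.*

If a subadditive rule has value zero on a single input, then it ignores that input altogether. Hence every subadditive rule on finitely many inputs has a positive floor once such inputs are removed. Theorems 1 and 3 now give the characterization.

COROLLARY 1. *For a rule $f$ on finitely many inputs, the following are equivalent.*

1. *$f$ is subadditive.*
2. *For every $q$ and $\varepsilon$, and all sufficiently large $t$, every node of every network with rules among $f,\mathrm{lin}_1,\dots,\mathrm{lin}_q$ has an $(\varepsilon,t,(1+\varepsilon)t)$-RI set.*

### 4.2 Exact Deadlines

LEMMA 8. *For every $t\ge2$, it is NP-hard to approximate $OPT_t$ within a factor $0.6$, even for subadditive, $5$-saturated rules with floor $1/2$.*

Since $0.6<1-1/e$, Theorem 2 cannot hold at the exact deadline unless $NP\subseteq BPP$.

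## 5. RELATED WORK

Borgs et al. [4] introduced reverse sampling, and Tang et al. [23, 24] sharpened it. Seddighin [21] and Zhang [26] recently removed the factor $k$ from its running time. Stopping a search at a seed that is already chosen goes back to Guo et al. [12]. The random choice of those seeds in Algorithm 3, and its analysis, are Zhang's. All of these algorithms use exact RI sets. Deadlines and transmission delays were studied in [7, 8], also for models with exact RI sets.

Kempe et al. [15] and Mossel and Roch [17] proved that influence is submodular in broader models, which yields polynomial-time greedy algorithms. Sadeh et al. [19] and Spaeh et al. [22] bound the number of forward simulations needed in such models. Chen [6] studies higher-order conditions that lie between submodularity and coverage, using triggering sets with negative weights. Li et al. [16] and Schoenebeck and Tao [20] prove strong inapproximability for slightly non-submodular rules when thresholds are drawn once. Theorem 3 concerns repeated exposure, and must in addition withstand an extended deadline.

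Exact RI sets are an instance of Harris's duality for additive processes [13]. Theorem 1 is reminiscent of the principle that growth without positive feedback spreads at the speed of its linearization [25]. Here, however, the network is arbitrary, and the comparison is with solo cascades, which retain their nonlinear dynamics. Aldous [1] bounds the variance of hitting times for monotone growth in continuous time. Lemma 3 needs a different argument, because it treats many coupled cascades and probabilities that may be exponentially small. Its steering of a martingale is similar in spirit to [9], and its Claim adapts an inequality from [11, Chapter 2]. The reduction in Theorem 3 uses Feige's many-prover test [10].

## 6. CONCLUSION

Under repeated exposure, subadditive rules with a positive floor have RI sets up to a vanishing relative change in the deadline. For saturated rules and large deadlines, this gives a near-linear-time algorithm with the ratio $1-1/e-\varepsilon$ at deadline $(1+\varepsilon)t$. A single rule that is not subadditive, alongside capped linear rules, destroys both conclusions. Three questions remain open: whether $O(\log t)$ extra rounds suffice in Theorem 1, whether the running time can be made polynomial in $1/(\varepsilon p)$, and whether near-linear time is possible at unbounded depth when thresholds are drawn only once.

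## 7. REFERENCES

[1] D. J. Aldous. Weak concentration for first passage percolation times on graphs and general increasing set-valued processes. arXiv:1604.06418, 2016.

[2] N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 42(4), 1995.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

[4] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. In *SODA*, 2014.

[5] W. Chen. An issue in the martingale analysis of the influence maximization algorithm IMM. arXiv:1808.09363, 2018.

[6] W. Chen. The local-to-global AD-k conjecture is resolved. arXiv:2609.16663, 2026.

[7] W. Chen, W. Lu, and N. Zhang. Time-critical influence maximization in social networks with time-delayed diffusion process. In *AAAI*, 2012.

[8] N. Du, L. Song, M. Gomez-Rodriguez, and H. Zha. Scalable influence estimation in continuous-time diffusion networks. In *NIPS*, 2013.

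[9] O. Etesami, S. Mahloujifar, and M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. In *SODA*, 2020.

[10] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

[11] G. Grimmett. *Percolation*. Springer, 2nd edition, 1999.

[12] Q. Guo, S. Wang, Z. Wei, and M. Chen. Influence maximization revisited: Efficient reverse reachable set generation with bound tightened. In *SIGMOD*, 2020.

[13] T. E. Harris. Additive set-valued Markov processes and graphical methods. *Ann. Probab.*, 6(3), 1978.

[14] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[15] D. Kempe, J. Kleinberg, and É. Tardos. Influential nodes in a diffusion model for social networks. In *ICALP*, 2005.

[16] Q. Li, W. Chen, X. Sun, and J. Zhang. Influence maximization with ε-almost submodular threshold functions. In *NIPS*, 2017.

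[17] E. Mossel and S. Roch. Submodularity of influence in social networks: From local to global. *SIAM J. Comput.*, 39(6), 2010.

[18] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

[19] G. Sadeh, E. Cohen, and H. Kaplan. Sample complexity bounds for influence maximization. In *ITCS*, 2020.

[20] G. Schoenebeck and B. Tao. Beyond worst-case (in)approximability of nonsubmodular influence maximization. arXiv:1710.02827, 2017.

[21] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[22] F. Spaeh, T. Haris, A. Ene, and H. L. Nguyen. Efficient algorithms for influence maximization in general models and observed cascades. arXiv:2606.22241, 2026.

[23] Y. Tang, Y. Shi, and X. Xiao. Influence maximization in near-linear time: A martingale approach. In *SIGMOD*, 2015.

[24] Y. Tang, X. Xiao, and Y. Shi. Influence maximization: Near-optimal time complexity meets practical efficiency. In *SIGMOD*, 2014.

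[25] H. F. Weinberger. Long-time behavior of a class of biological models. *SIAM J. Math. Anal.*, 13(3), 1982.

[26] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

## APPENDIX

**Proof of Lemma 2.** We view the diffusion as a layered circuit. Layer $0$ consists of the nodes. For $1\le i\le b$, layer $i$ has a gate $g=(v,i)$ for each node $v$, with
$$F_g(Y)=\begin{cases}1&\text{if }v\in Y,\\ f_v(Y\cap N(v))&\text{otherwise.}\end{cases}$$
Layer $b+1$ has a single output gate, with $F_g(Y)=\mathbf 1[Y\cap T\ne\emptyset]$. A gate fires if its threshold is at most $F_g(Y)$, where $Y$ is the set that fired in the previous layer. Every $F_g$ is monotone and subadditive, vanishes at $\emptyset$, and takes values in $\{0\}\cup[p,1]$. We say that $Y$ *touches* $g$ if $F_g(Y)>0$.

Let $Z$ be a set of gates, and let $Z_i$ be its part in layer $i$. Define $H^Z_i(Y)$ as the probability that the output fires when we start from $Y$ in layer $i$ and forbid the gates of $Z$ in later layers. In particular, $H^Z_{b+1}(Y)=\mathbf 1[Y\neq\emptyset]$ and $H_0^\emptyset(A)=h_b(A,T)$.

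The function $H_i^Z(Y)$ increases with $Y$, decreases with $Z$, and vanishes at $Y=\emptyset$. It is subadditive in $Y$, by downward induction on $i$. Indeed, since $F_g(Y\cup Y')\le F_g(Y)+F_g(Y')$, we can couple the next layer gate by gate so that every gate fired by $Y\cup Y'$ is fired by $Y$ or by $Y'$.

Let $X_i$ be the unrestricted process from $A$. For fixed $Z$, subadditivity gives
$$\mathbb E H_i^Z(X_i)\le\mathbb E H_i^Z(X_i\setminus Z_i)+H_i^Z(Z_i)=\mathbb E H_{i-1}^Z(X_{i-1})+H_i^Z(Z_i).$$
Summing over $i$, we obtain for every $Z$
$$h_b(A,T)\le H_0^Z(A)+\sum_{i=1}^{b+1}H_i^Z(Z_i).\tag{2}$$

Now list $A$ as $a_1,a_2,\dots$, and explore the seeds in this order, starting with $Z^0=\emptyset$. For seed $a_j$, let $Y_0^j=\{a_j\}$. For $i=1,\dots,b+1$, let $D_i^j$ be the set of gates in layer $i$ that are touched by $Y_{i-1}^j$ and are not in $Z^{j-1}$. Read their thresholds, and let $Y^j_i\subseteq D_i^j$ be those that fire on input $Y_{i-1}^j$. Finally, put $Z^j=Z^{j-1}\cup\bigcup_iD_i^j$.

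Let $\pi_j$ be the probability that exploration $j$ fires the output. No threshold is read twice, so
$$\pi_j=\mathbb E H_i^{Z^{j-1}}(Y_i^j)\qquad\text{for }0\le i\le b+1.$$
At most one exploration fires the output, since that gate is barred afterward. Each exploration is also contained in the solo cascade of its seed. Therefore $\sum_j\pi_j\le\psi_b(A,T)$.

Condition on everything read before the thresholds of $D_i^j$. Split $(0,1]$ into $1/p$ equal intervals, and partition $D_i^j$ according to the interval containing each threshold. The parts are identically distributed, and the first part lies in $Y_i^j$. Subadditivity thus gives
$$\mathbb E H_i^{Z^{j-1}}(D_i^j)\le\pi_j/p.$$

Apply (2) to the final set $Z$, which contains every $Z^{j-1}$ and satisfies $Z_i=\bigcup_jD_i^j$. For every outcome of the exploration,
$$h_b(A,T)\le\sum_j\Big(H_0^{Z^{j-1}}(\{a_j\})+\sum_{i=1}^{b+1}H_i^{Z^{j-1}}(D_i^j)\Big).$$
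Taking expectations bounds the right side by $(1+(b+1)/p)\sum_j\pi_j$. □

**Proof of Lemma 3.** We begin with an inequality for product measures.

*Claim. Let $\theta$ be uniform on $(0,1]^N$, and let $\theta'$ be the coordinatewise minimum of $\kappa$ independent copies of $\theta$. Let $\mathcal E$ be an event that is preserved when coordinates decrease and that depends only on the values $\max\{\theta_v,p\}$. Then $\Pr[\theta'\in\mathcal E]\ge\Pr[\theta\in\mathcal E]^\gamma$, where $\gamma=(1-p)^{\kappa-1}$.*

We use induction on $N$, the case $N=0$ being trivial. The function $y(x)=\Pr[\theta\in\mathcal E\mid\theta_1=x]$ is nonincreasing, and equals a constant $y_0$ on $(0,p]$. We may assume that $y_0>0$. Put $\Delta=1-\mathbb E\,y(\theta_1)/y_0$.

The function $1-y/y_0$ is a nonnegative combination of indicators of intervals $I$ with right endpoint $1$ and length at most $1-p$. For each of these, $\Pr[\theta_1'\in I]=|I|^\kappa\le\gamma|I|$. Hence $\mathbb E\,y(\theta'_1)/y_0\ge1-\gamma\Delta$. By induction and Bernoulli's inequality,
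$$\Pr[\theta'\in\mathcal E]\ge\mathbb E\,y(\theta_1')^\gamma\ge y_0^\gamma(1-\gamma\Delta)\ge y_0^\gamma(1-\Delta)^\gamma=\Pr[\theta\in\mathcal E]^\gamma.$$
This proves the claim.

*Setup.* A *state* is a family of active sets, one for each $a\in A$, and states are ordered by inclusion. Let $\Phi(x,\theta)$ be the state after one round with thresholds $\theta$. The map $\Phi$ increases with $x$, decreases with $\theta$, and satisfies $\Phi(x,\theta)\ge x$. By the floor, it depends only on the values $\max\{\theta_v,p\}$. Moreover, $\kappa$ consecutive rounds from $x$ yield a state at least $\Phi(x,\theta')$, where $\theta'$ is the minimum of their thresholds.

Let $W_u(x)$ be the probability that some set of the family meets $T$ after $u$ more rounds. If $u\le b$ and $W_u(x)>0$, then some active node has a path of at most $u$ edges to $T$. In that case $W_u(x)\ge p^b$.

We read the actual rounds in order and maintain a *virtual* state $x_i$, for $i=0,\dots,b$, which never exceeds the actual state. Let $x_0$ be the initial state, and let $\mu_i=W_{b-i}(x_i)$. Thus $\mu_0=\psi_b(A,T)$, which we may assume is positive.

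Given $x_i$, put $\xi=W_{b-i-1}(\Phi(x_i,\theta))$ for a uniform $\theta$, so that $\mathbb E\xi=\mu_i$. Let $\eta=p^b/(4b)$, and let $u_i$ be the largest number with $\Pr[\xi\ge u_i]\ge\eta$. Then $\Pr[\xi>u_i]<\eta$, so $\bar\xi=\min\{\xi,u_i\}$ has mean at least $\mu_i-\eta$.

Set $\kappa=1+\lceil p^{-1}\log(2\log(1/\eta))\rceil=O(p^{-1}\log(b/p))$. We define three ways to obtain $x_{i+1}$. Each of them keeps the virtual state below the actual one.

- A *plain step* reads one round $\theta$ and sets $x_{i+1}=\Phi(x_i,\theta)$.
- A *boosted step* reads groups of $\kappa$ rounds until the minimum $\theta'$ of a group gives $\xi\ge u_i$, and sets $x_{i+1}=\Phi(x_i,\theta')$. By the claim, each group succeeds with probability at least $\eta^\gamma\ge1/2$. The step therefore takes at most $2\kappa$ rounds in expectation.
- A *tilted step* reads single rounds and accepts each with probability $\bar\xi/u_i$. It applies the first accepted round to $x_i$. This takes $u_i/\mathbb E\bar\xi$ rounds in expectation.

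*Phase 1.* If $\mu_0\ge1/K$, go directly to Phase 2. Otherwise, take plain steps until $u_i\ge1/K$. Then take one boosted step, which gives $\mu_{i+1}\ge1/K$, and enter Phase 2. Let $\pi$ be the probability of entering Phase 2.

During plain steps, $\mu_i$ is a martingale. Stop it at the first $i$ such that $u_i\ge1/K$, or $\mu_i>u_{i-1}$, or $i=b$. The second condition occurs with probability at most $b\eta\le\mu_0/4$. If it does not occur, the stopped value is below $1/K$. If in addition $i=b$, the stopped value is zero, because $\mu_b\in\{0,1\}$. Optional stopping gives $\mu_0\le\pi/K+\mu_0/4$. In all cases, therefore,
$$\pi\ge\min\{1,K\mu_0/2\}.$$

*Phase 2.* Let $\beta=b^{-1/2}$. At each remaining index $i$, take a boosted step if $u_i\ge(1+\beta)\mu_i$, and a tilted step otherwise. Whenever $\mu_i>0$, we have $\mu_i\ge p^b$ and hence $\mathbb E\bar\xi\ge(1-1/(4b))\mu_i$. Both kinds of step keep $\mu_i$ positive, so Phase 2 always ends with $\mu_b=1$.

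A boosted step increases $\log\mu_i$ by at least $\beta/2$. A tilted step takes at most $1+\beta+1/b$ rounds in expectation. By the convexity of $x\log x$, it also satisfies
$$\mathbb E\log\mu_{i+1}\ge\frac{\mathbb E[\bar\xi\log\bar\xi]}{\mathbb E\bar\xi}\ge\log\mathbb E\bar\xi\ge\log\mu_i-\frac1b.$$
Since $\log\mu_i$ starts at $-\log K$ or above and ends at $0$, the expected number of boosted steps is at most $2(\log K+1)/\beta$.

Conditioned on entering Phase 2, the number of rounds read in excess of $b$ is nonnegative, and its mean is $O(\kappa\sqrt b\log K)$. Let $s$ be this bound divided by $\delta$ and rounded up. By Markov's inequality, with probability at least $(1-\delta)\pi$ the virtual state meets $T$ within $b+s$ actual rounds. The actual state then does too. □

**Proof of Theorem 1.** Condition on the lengths and pass to the subdivided network. For $S\subseteq V$, we have $\Pr[R\cap S\ne\emptyset]=\psi_{t+s}(S,v)\le h_{t+s}(S,v)$. Apply Lemma 3 with $b=t$, $\delta=\varepsilon$, and $K=2(1+(t+1)/p)$. Together with Lemma 2, it gives $\psi_{t+s}(S,v)\ge(1-\varepsilon)h_t(S,v)$. Now average over the lengths. □

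**Proof of Lemma 4.** A solo cascade from $z\in U$ reaches $T$ within $B$ rounds if and only if it does so in $H$. To see this, consider the rounds up to the first one in which $T$ is reached. By induction on $i$, the two processes agree in round $i$ on all nodes within distance $B-i$ of $T$. Below, all cascades are taken in $H$.

*Property 1.* Induction on $i$ shows that every witness for $z$ lies in $Q\cap X_i(\{z\})$. In line 4, this uses the monotonicity of $f_v$ and the inclusion $Y\subseteq N(v)\cap X_{i-1}(\{z\})$.

*Property 2.* Suppose that $z$ has a path of at most $B$ edges to $T$ whose $i$-th node after $z$ is sure in round $i$, for every $i$. Then lines 2 and 3 alone produce a witness, again by induction. A shortest path has this property with probability at least $p^B$.

*Property 3.* Fix $z$. Call an invocation *wrong* if $X_i(\{z\})$ meets $Q$ but $z$ receives no witness. We bound the probability that an invocation is wrong although none of its recursive calls is. In this event $i\ge1$ and, by line 2, $X_{i-1}(\{z\})$ misses $Q$.

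Let $D$ be the set of nodes of $Q$ with an incoming neighbor in $X_{i-1}(\{z\})$. The set $Q$ depends only on later rounds and on the algorithm's coins, while $X_{i-1}(\{z\})$ depends only on earlier rounds. Hence the thresholds of round $i$ are independent of $D$. If $|D|>M$, then $D$ contains a sure node except with probability $(1-p)^M\le e^{-\Lambda}$, and line 3 then produces a witness.

Suppose instead that $|D|\le M$. Fix a node $v\in D$ that is activated in round $i$. Let $Y^*=N(v)\cap X_{i-1}(\{z\})$, and fix $\min\{d,|Y^*|\}$ nodes of $Y^*$. Call a repetition of line 4 *good* if $Q'\cap D=\{v\}$ and the fixed nodes receive distinct colors. Each repetition is good with probability at least $1/(2eM)$.

In a good repetition, the active nodes of $N(Q')$ are exactly those of $Y^*$, and they all point to $v$. The returned witnesses $Y$ either equal $Y^*$ or number at least $d$. By saturation, $f_v(Y)=f_v(Y^*)$, so $z$ receives the witness $v$. No repetition is good with probability at most $e^{-\Lambda}$.

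The event in question thus has probability at most $2e^{-\Lambda}$, and there are at most $(2+6M\Lambda d^2)^{B+1}$ invocations.

Call a relay *far* if it is more than $B$ edges before the head of its edge. For $B$ rounds, the cascade of a far relay passes only through relays. These are always sure, so the answer for a far relay is never wrong. At most $n+Bm$ nodes are not far. For large $C_0$, a union bound shows that the top-level answer is wrong for some $z$ with probability at most $\delta p^B/2$.

If $\psi_B(A,T)=0$, then $h_b(A,T)=0$ by (1). Otherwise $\psi_B(A,T)\ge p^B$, and (1) gives
$$\Pr[A\cap T'\neq\emptyset]\ge(1-\delta/2)\,\psi_B(A,T)\ge(1-\delta)\,h_b(A,T).$$

*Running time.* We may assume that $d\le n$, so $\Lambda=O(\log n)$ and there are $(d\log n)^{O(B)}$ invocations. Apart from its recursive calls, each takes $\mathrm{poly}(d,\log n)$ time per node and edge of $H$. The network $H$ has size $O(\sum_{z\in U}w(z))$. □

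**Proof of Lemma 5.** Condition on the lengths. Let $T_j$ be the set $T$ after $j$ blocks, and let $g_j(A)=\Pr[A\cap T_j\ne\emptyset]$ for any set $A$ in the subdivided network.

*Lower bound.* Given $T_{j-1}$, the probability that $A$ meets $T_j$ is at least
$$(1-\delta)\,h_b(A,T_{j-1})+\delta\,\mathbf 1[A\cap T_{j-1}\ne\emptyset].$$
This is trivial if $A$ meets $T_{j-1}$, and otherwise it is property 3 of Lemma 4. Taking expectations, with $X_b(A)$ an independent cascade, we get
$$g_j(A)\ge(1-\delta)\,\mathbb E\,g_{j-1}(X_b(A))+\delta\,g_{j-1}(A).$$
Since $g_0(A)=\mathbf 1[v\in A]$, induction and the Markov property give $g_r(A)\ge\mathbb E\,h_{b(r-F)}(A,v)$, where $F$ is binomial with parameters $r$ and $\delta$.

Let $r_0=\lceil t/b\rceil\ge\delta^{-2}$. Since $r\le2r_0$, the mean and variance of $F$ are at most $2\delta r_0$. Chebyshev's inequality gives $\Pr[F>4\delta r_0]\le1/(2\delta r_0)\le\delta$. Hence $g_r(S)\ge(1-\delta)h_t(S,v)$. The lower bound follows because $T_r\cap V\subseteq R$.

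*Upper bound.* Arrange the thresholds of blocks $r-1,r-2,\dots,1$ in this order in time. By property 1 and monotonicity, every node of $T_{r-1}$ activates $v$ on its own during these rounds. Precede them with $B'=\lceil B/(p\delta)\rceil$ fresh rounds.

If $S$ meets $R$, then $S$ has a path of at most $B$ edges to $T_{r-1}$. The expected time to traverse it is at most $B/p$, so it is traversed during the fresh rounds with probability at least $1-\delta$. Hence
$$h_{B'+rB}(S,v)\ge(1-\delta)\Pr[R\cap S\ne\emptyset].$$
Finally, $b\le p\delta^2t$ implies $B'\le3\delta t$ and $rB\le(1+7\delta)t$. Averaging over the lengths completes the proof. □

**Proof of Lemma 6.** When a node is emitted, we sample its incoming lengths and create the relays on its incoming edges. On an edge with more than $2B$ relays, we store only the first $B$ and the last $B$.

Within one block, the cascade of a node that is not far never enters an omitted relay. The proof of Lemma 4 for these nodes is therefore unaffected. The far relays of a long edge evolve deterministically. Once a relay of that edge lies in $T$, the earliest relay in $T$ moves back by exactly $B$ positions per block, and the far relays in $T$ form an interval. So we know in advance the blocks at which the first $B$ relays enter $T$, and we keep these insertions in a priority queue. We skip every block in which no stored node lies in $U$ and no insertion is due.

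We also maintain the list of stored edges that enter $T$ from outside. Starting from this list, the backward search takes $O(\sum_{z\in U}w(z))$ time, apart from discarding outdated entries, each of which is discarded once. By Lemma 4, a block costs $(d\log n)^{O(B)}w(z)$ for each stored $z\in U$.

By property 2, each such node leaves $U$ for good with probability at least $p^B$ in each block, whatever the history. Conditioned on the history at its creation, a stored node thus spends at most $p^{-B}$ blocks in $U$ in expectation.

Charge each relay to the head of its edge. An emitted node $z$ is then charged for stored nodes of total weight $O(Bw(z))$. Summing over the emitted nodes gives the bound. Stopping at $P$ only cancels later work, and the stopping node is never expanded. □

**Proof of Theorem 2.** Take $t_0=\lceil b/(p\delta^2)\rceil$. Let $R$ be the unstopped sample for a uniformly random target, and define $\hat\sigma$ and $\hat\sigma^*$ as in Lemma 1 with budget $k$. By Lemma 5,
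$$(1-\delta)\,\sigma_t(S)\le\hat\sigma(S)\le\sigma_{(1+\varepsilon)t}(S)/(1-\delta).$$
Since $R$ contains its target, we also have $\hat\sigma^*\ge k$.

Given $P$, the objective seen by *IMM* is $\hat\sigma(S\cup P)$ for nonempty $S$. As $\hat\sigma$ is monotone and submodular, the maximum of this objective under budget $k-k_0$ is at least $(1-\delta)\hat\sigma^*$. By Lemma 1, with probability at least $1-n^{-\ell}$,
$$\sigma_{(1+\varepsilon)t}(S\cup P)\ge(1-\delta)^3(1-1/e-\delta)\,OPT_t\ge(1-1/e-\varepsilon)\,OPT_t.$$

For every $P$, the expected number of samples is $O((k+\ell)n\log n/(\delta^2\hat\sigma^*))$. By Wald's identity, it remains to bound the cost of one sample, averaged over $P$. We follow [26, Lemma 4.1].

Let $z_1,z_2,\dots$ be the order in which the unstopped sampler emits nodes. This order is independent of $P$. Let $W=n+2m$ and $x_i=\sum_{j\le i}w(z_j)/W$. The node $z_i$ is expanded with probability $(1-x_i)^{k_0}$, and
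$$\sum_iw(z_i)(1-x_i)^{k_0}\le W\int_0^{x_{|R|}}(1-x)^{k_0}dx=\frac{W}{k_0+1}\Big(1-(1-x_{|R|})^{k_0+1}\Big).$$
The last factor is the probability that $k_0+1\le k$ weighted draws hit $R$, so its expectation is at most $\hat\sigma^*/n$.

By Lemma 6, a sample therefore costs $(d\log n)^{O(B)}\big(1+W\hat\sigma^*/(\delta kn)\big)$ in expectation. Multiplying by the number of samples and using $\hat\sigma^*\ge k$ gives the stated time, with $C=O(B)$. □

**Proof of Lemma 7.** There are nonempty input sets $I_1,I_2$ with $\lambda_1+\lambda_2<\varphi$, where $\lambda_i=f(I_i)$ and $\varphi=f(I_1\cup I_2)$. By monotonicity, we may take them to be disjoint. Choose $\beta\in(0,1/6)$ and $\rho\in(0,1)$ such that $\lambda_1+\lambda_2\le\rho(1-3\beta)\varphi$. Choose an integer $D$ with $\exp(-2\beta^2\varphi^2D)\le\beta$, and let $q=\lceil(1-3\beta)\varphi D\rceil$.

A tree of height $0$ is a single leaf. A tree of height $j$ is built from $D$ pairs of disjoint trees of height $j-1$. Each pair feeds a new node with rule $f$, as follows.

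- The inputs in $I_1$ are new $\mathrm{lin}_1$ nodes fed by the first root of the pair.
- The inputs in $I_2$ are new $\mathrm{lin}_1$ nodes fed by the second root.
- Any other inputs are new nodes without incoming edges.

The $D$ nodes with rule $f$ feed the new root, whose rule is $\mathrm{lin}_q$.

Suppose that all leaves are seeded. We show by induction that a root of height $j$ is active by round $3j$ with probability at least $1-\beta$. Its $D$ incoming neighbors are independently active by round $3j-1$, each with probability at least $(1-\beta)^2\varphi\ge(1-2\beta)\varphi$. By Hoeffding's inequality, at least $q$ of them are active except with probability $\beta$. The root then activates in the next round.

Now seed a single leaf. At each level, its cascade waits at an $f$-node that succeeds with probability $\lambda_1$ or $\lambda_2$ per round, and then at a root that succeeds with probability $1/q$ per round. To reach $o$ within $3L+s$ rounds, these $2L$ waits must contain at most $s$ failures in total. There are $\binom{2L+s}{s}$ such patterns, and each has probability at most the product of the $2L$ success probabilities. Summing over the leaves gives
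$$\sum_{z\in A}h_{3L+s}(z,o)\le\binom{2L+s}{s}\Big(\frac{D(\lambda_1+\lambda_2)}{q}\Big)^L\le\binom{2L+s}{s}\rho^L.$$
For $s=\lfloor4cL\rfloor$, the binomial coefficient is at most $\big(e(2+4c)/(4c)\big)^{4cL}$. This is at most $\rho^{-L/2}$ when $c$ is small enough. □

**Proof of Theorem 3.** Let $t=3L+3$, with $L$ so large that $(1+c)t\le(3+4c)L$ and $\rho^{L/2}<\alpha/12$.

*Statement 1.* Suppose that $R$ were such an RI set for the root in Lemma 7. Then
$$\alpha/2\le\Pr[R\cap A\ne\emptyset]\le\sum_{z\in A}\Pr[z\in R]\le2\rho^{L/2},$$
which is a contradiction.

*Statement 2.* A label cover instance is a biregular bipartite graph in which each edge $e$ carries a map $\pi_e$ from left labels to right labels. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. For every $\zeta>0$, there are constant-size label sets for which it is NP-hard to distinguish satisfiable instances from those in which at most a $\zeta$ fraction of the edges can be satisfied [3, 10, 18].

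Create a source node $(x,a)$ for each left vertex $x$ and left label $a$, and let $k$ be the number of left vertices. Let $J$ be the number of leaves of the tree in Lemma 7. A *test* is an ordered tuple $(e_1,\dots,e_J)$ of edges at a common right vertex, with repetitions allowed. Write $x_i$ for the left end of $e_i$.

The gadget for a test contains one tree for each right label $a'$. The $i$-th leaf of that tree has rule $\mathrm{lin}_1$ and is fed by all sources $(x_i,a)$ with $\pi_{e_i}(a)=a'$. The roots of the trees feed a $\mathrm{lin}_1$ *hub*, which feeds $Y$ pendant $\mathrm{lin}_1$ nodes. We make equally many copies of every gadget, $Z$ copies in total. Since $J$ is constant, the network has polynomial size whenever $Y$ and $Z$ do.

If the instance is satisfiable, seed the sources that correspond to a satisfying labeling. In every gadget, all leaves of one tree become active in round $1$. Hence $OPT_t\ge YZ/2$.

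Otherwise, consider any $k$ seeds. At most $k$ gadgets contain a seed, and we bound the influence in the others. Let $\mathcal L(x)$ be the set of seeded labels of $x$. In a uniformly random test, each $x_i$ is uniform, so $\mathbb E|\mathcal L(x_i)|\le1$. Call $x$ *heavy* if $|\mathcal L(x)|>K$. A random test contains a heavy vertex with probability at most $J/K$.

For $i\ne j$, let $\chi$ be the probability that neither $x_i$ nor $x_j$ is heavy and that $\pi_{e_i}(\mathcal L(x_i))$ meets $\pi_{e_j}(\mathcal L(x_j))$. Label each left vertex by a random element of its list. Label each right vertex by choosing a random incident edge and projecting an independent random element of the list at its left end. Where a list is empty, use an arbitrary label. This labeling satisfies at least a $\chi/K^2$ fraction of the edges in expectation, so $\chi\le K^2\zeta$.

Thus, outside a $J/K+J^2K^2\zeta$ fraction of the tests, every tree has at most one active leaf. For these tests, the hub becomes active by round $(1+c)t$ with probability at most
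$$\sum_{i=1}^J|\mathcal L(x_i)|\;h_{(3+4c)L}(z_i,o),$$
where $z_i$ is the $i$-th leaf. The average of this quantity over all tests is at most $\rho^{L/2}$. If $n_0$ denotes the number of non-pendant nodes, we conclude that
$$\frac{OPT_{(1+c)t}}{YZ}\le\rho^{L/2}+\frac JK+J^2K^2\zeta+\frac kZ+\frac{n_0}{YZ}.$$
Choose $K$, $\zeta$, $Z$, and $Y$, in this order, so that each of the last four terms is at most $\alpha/12$. The sum is then below $\alpha/2$, and the statement holds with $x=YZ/2$. □

**Proof of Lemma 8.** By [10], it is NP-hard to distinguish set systems in which $k$ sets cover all elements from those in which any $k$ sets cover at most two thirds of them. Replicate the elements until they greatly outnumber both $k$ and the sets.

Create a node for each set and a $\mathrm{lin}_1$ node for each element. Join each set to its elements by edges of length $t-1$. For every five distinct elements, add a node fed by them through unit-length edges. Its rule is $1$ if all five are active, and $1/2$ if between one and four are. This rule is subadditive and $5$-saturated, and has floor $1/2$.

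The new nodes make up a $1-o(1)$ fraction of the network. If a cover exists, all of them are active in round $t$. Otherwise, consider any $k$ seeds. Only an $o(1)$ fraction of the new nodes are seeds or are fed by a seeded element. Each of the others has just one chance to activate, in round $t$. The expected active fraction is therefore at most $\frac12+\frac12(2/3)^5+o(1)<0.57$. □
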